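# Freezing the Orthogonalization Layer: Lower Bounds for SpectralNet Trained by Plain Gradient Steps

Claude

*Autonomous unpublished manuscript*

## Abstract

SpectralNet learns a $k$-dimensional spectral embedding of $n$ points by alternately resetting an orthogonalization layer and taking a gradient step with that layer frozen. We prove lower bounds for this procedure, assuming plain gradient steps, linear output units and fixed positive affinities.

For every dataset, every gradient batch size from $2$ to $n-2$, and all step sizes with divergent sum, the weights and the embedding almost surely do not both converge. The only possible exceptions are limits at which the network is not smooth or its last hidden layer has rank at most $k+1$.

Stopping early does not always help. We construct clusters with an arbitrarily large eigenvalue ratio and an exactly affine spectral embedding. On them, an affine network with Gaussian initialization and full-batch gradients stays asymptotically at chance accuracy under every schedule. For free outputs with Gaussian initialization, full batches and small stable steps, we find a threshold: when the cluster eigenvalues are comparable and so are the remaining ones, learning $k\ge3$ eigenvectors becomes possible at an eigenvalue ratio of order $\sqrt n$. Finally, for free outputs, full batches and $k=2$, the motion along the Fiedler vector is Boole's map.

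## 1 Introduction

Spectral clustering embeds data using the first $k$ eigenvectors of a graph Laplacian. SpectralNet (Shaham et al., 2018) replaces the eigensolver by a neural network, so that the embedding can be trained on minibatches and applied to new points. Its distinctive component is a last layer that orthogonalizes the outputs. This layer is set by a Cholesky factorization and is treated as a constant during backpropagation.

Shaham et al. justify the method by noting that the constrained loss is minimized by the Laplacian eigenspace, and they measure a small Grassmann distance to that space. They leave a better convergence rate to future work. This raises a prior question: does the iteration converge at all?

In this work we show that its plain gradient form does not. The orthogonalization layer hides the scale of the network below it, and the frozen gradient spends part of every step shrinking that scale. The shrinkage continues at the correct embedding, so small steps can be taken for only a bounded total time. We obtain four results.

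1. With minibatches and a divergent sum of step sizes, the weights and the embedding almost surely have no joint limit at which the network is smooth and its last hidden layer has rank at least $k+2$. This holds at any depth (Theorem 4.1).
2. On an explicit, well-clustered dataset, an affine network can represent the exact embedding. From a Gaussian start, no full-batch iterate is asymptotically better than chance (Theorem 4.2).
3. Suppose the outputs are free parameters with Gaussian initialization, batches are full, and steps are small and stable. If $\lambda_n/\lambda_2=o(\sqrt n)$, every iterate asymptotically misses at least $k-2$ of the $k$ target dimensions. If $\lambda_{k+1}/\lambda_k=\omega(\sqrt n)$, early stopping succeeds (Theorem 4.3).
4. For free outputs, full batches and $k=2$, the linearized error at the Fiedler vector does not tend to zero, for any constant step size and almost every initial scale (Theorem 4.5).

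These results concern Algorithm 1 of Shaham et al. with plain gradient steps, linear units below the orthogonalization layer, and fixed positive affinities. Their experiments use RMSprop, tanh units and nearest-neighbor graphs built within each batch, and our theorems do not cover those choices.

## 2 Related work

The alternating procedure remains in use. Ben-Ari et al. (2025) adopt it and characterize the minimizers of its loss. Li et al. (2023) point out that the constraint makes the training of SpectralNet hard to analyze, and study an unconstrained loss instead. Chen et al. (2022) prove global convergence for a matrix iteration whose objective needs no orthogonalization.

Other methods differentiate through the normalization. El Gheche et al. (2018) do this for the Cholesky factor. Pfau et al. (2019) observe that minibatch estimates of the full gradient are biased, and correct them using two timescales. The obstruction studied here is different from that bias, since Theorems 4.2, 4.3 and 4.5 hold with full batches. We know of no earlier non-convergence theorem or accuracy lower bound for the frozen update.

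The closest earlier idea is due to Ioffe & Szegedy (2015). They note that if activations are centered outside the gradient computation, a bias can drift indefinitely while the loss stays fixed. Our tracking of a weight norm through homogeneity is standard for normalized networks (Arora et al., 2019), where the norm grows. Related instabilities are known for minor component analysis (Taleb & Cirrincione, 1999) and normalized gradient descent (Arora et al., 2022). The facts we use about Boole's map are classical (Adler & Weiss, 1973; Letac, 1977).

## 3 The training iteration

Consider $n$ points with symmetric affinities $W_{ij}>0$, and let $k\ge2$. For $S\subseteq\{1,\dots,n\}$, define

$$L_S=\sum_{i<j,\ i,j\in S}W_{ij}(e_i-e_j)(e_i-e_j)^\top .$$

Taking all points gives the Laplacian $L$. Its eigenvalues are $0=\lambda_1<\lambda_2\le\dots\le\lambda_n$, with orthonormal eigenvectors $u_1=\mathbf 1/\sqrt n,u_2,\dots,u_n$. The target is $U=\operatorname{span}(u_1,\dots,u_k)$.

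Write $P_V$ for the orthogonal projection onto $V$, and $\|\cdot\|$ for the Euclidean or operator norm. The squared Grassmann distance between two $k$-dimensional subspaces is

$$\operatorname{dist}^2(V,V')=k-\operatorname{tr}(P_VP_{V'})\in[0,k].$$

**The network.** The inputs to the orthogonalization layer, over the whole dataset, form the $n\times k$ matrix

$$Z(\theta)=H(\phi)B,\qquad \theta=(\phi,B).$$

Here $H(\phi)$ contains the activations of the last hidden layer of an arbitrary network, and a bias corresponds to a constant column of $H$. We speak of *fixed features* when $H$ is constant, and of *free outputs* when $H=I_n$. The embedding spans the column space $V$ of $Z$.

**One iteration.** The orthogonalization step takes a batch $T_t$ and forms the $k\times k$ Gram matrix $G_t$ of $Z_t$ restricted to that batch. It sets the last layer to a matrix $A$ with $AA^\top=|T_t|G_t^{-1}$. If $G_t$ is singular, the run halts.

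The gradient step takes a batch $S_t$ of size $m$ and differentiates $\frac2{m^2}\operatorname{tr}(A^\top Z^\top L_{S_t}ZA)$ with $A$ fixed. Absorbing constants into the step size $\eta_t>0$ gives

$$\theta_{t+1}=\theta_t-\eta_t\,J(\theta_t)^*\big[L_{S_t}Z_tG_t^{-1}\big],\tag{1}$$

where $J$ is the derivative of $Z$ and $J^*$ is its adjoint. For free outputs and full batches, this becomes

$$Z_{t+1}=Z_t-\eta_tLZ_tG_t^{-1},\qquad G_t=Z_t^\top Z_t.\tag{2}$$

If $Z_t$ were overwritten by its orthonormalization after each step, (2) would be orthogonal iteration. For small constant steps, that method converges from almost every start whenever $\lambda_k<\lambda_{k+1}$. SpectralNet resets only the last layer and never renormalizes the weights below it.

## 4 Theoretical analysis

We begin with arbitrary networks. Call $\theta=(\phi,B)$ *regular* if $H$ is continuously differentiable near $\phi$ and $\operatorname{rank}H(\phi)\ge k+2$. Some condition on the rank is needed, because fixed features spanning exactly $U$ leave nothing to learn.

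**Theorem 4.1.** *Let $2\le m\le n-2$. The batch $T_t$ and the step size $\eta_t$ may be chosen adaptively, after which $S_t$ is drawn uniformly among the sets of size $m$. Suppose $\sum_t\eta_t=\infty$. For every initialization, the following hold almost surely.*

1. *The pair $(\theta_t,V_t)$ does not converge to any $(\theta_*,V_*)$ with $\theta_*$ regular.*
2. *For fixed features of rank at least $k+2$, either the run halts or $\operatorname{dist}(V_t,V_{t+1})>\varepsilon$ infinitely often. Here $\varepsilon>0$ depends only on $W,H,k,m$.*

In particular, the size of the jumps in part 2 cannot be reduced below $\varepsilon$ by lowering the learning rate.

The proof appears in Appendix B and has two ingredients. If no batch can move the embedding much, then the step is small compared with the scale of $Z_t$. Such a step lowers $\|B_t\|_F^2$ in expectation by a fixed multiple of $\eta_t$, which cannot continue forever.

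Theorem 4.1 leaves room for training to pass near the answer at some finite time. The next example rules this out, even with exact gradients and the best possible stopping time. Clustering accuracy is measured under the best matching of labels.

**Theorem 4.2.** *Fix $k\ge2$ and $\rho>1$. For every $q\ge k+2$ there is a dataset in $\mathbb R^{k-1+q}$ with $k$ equal clusters and Gaussian affinities such that $\lambda_{k+1}/\lambda_k=\rho$. The space $U$ is spanned by the cluster indicators, and an affine network $x\mapsto B^\top x+b$ represents it exactly.*

*Train this network by (1) with full gradient batches and arbitrary orthogonalization batches. Start from any $b_0$ and from $B_0$ with independent standard Gaussian entries. Then, for any step sizes,*

$$\mathbb E\,\inf_t\operatorname{dist}^2(V_t,U)\ \ge\ k-1-\frac{\rho k(k-1)}{q-k-1},$$

*where the infimum is over iterates of rank $k$. The best accuracy of a nearest-centroid assignment, over all iterates and all choices of $k$ centroids, tends to $1/k$ in probability as $q\to\infty$.*

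The construction is given in Appendix A. All unit linear functions on this dataset have the same Laplacian energy. The informative ones differ only in their variance, and the variance is the part of the objective that the algorithm freezes.

One might attribute this failure to the parametrization, so we now remove the network and study (2). Call a step *safe* if

$$\eta_t\lambda_n\le\min\{1,\lambda_{\min}(G_t)\}.$$

When $W_{ij}\le1$, the first bound holds for every learning rate up to $1/4$, since $\eta_t$ is $4/n$ times the learning rate and $\lambda_n\le n$. The second is the usual requirement that the step not exceed the inverse curvature of the frozen loss.

Let $D_n$ be the infimum of $\operatorname{dist}^2(V_t,U)$ over all rank-$k$ iterates reachable from $Z_0$ by safe steps. Thus the step sizes and the stopping time may be chosen with knowledge of $U$.

**Theorem 4.3.** *Fix $k\ge3$, and consider graphs with $n\to\infty$ and $\lambda_k<\lambda_{k+1}$. Run (2) from $Z_0$ with independent standard Gaussian entries.*

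1. *If $\lambda_n/\lambda_2=o(\sqrt n)$, then $D_n\ge k-2-o(1)$ in probability.*
2. *If $\lambda_{k+1}/\lambda_k=\omega(\sqrt n)$, then $D_n\to0$ in probability.*

The reason is a conservation law. Up to a small error, $Z^\top L^+Z$, restricted to the centered outputs, decreases by multiples of the identity. Its eigenvalues therefore keep their initial differences. The smallest reaches zero, which ends safe training, while the others still hold the fluctuations of the initialization.

**Corollary 4.4.** *In the setting of Theorem 4.3, suppose that $\lambda_k/\lambda_2$ and $\lambda_n/\lambda_{k+1}$ are bounded, and let $\rho_n=\lambda_{k+1}/\lambda_k$. In probability, $D_n\ge k-2-o(1)$ if $\rho_n/\sqrt n\to0$, and $D_n\to0$ if $\rho_n/\sqrt n\to\infty$.*

*Proof.* The hypotheses give $\lambda_n/\lambda_2=O(\rho_n)$. ∎

Finally, we ask what happens at the solution when unsafe steps are allowed. Take $k=2$ in (2). Let the first column of $Z_0$ be a nonzero constant vector, and let the second be $y_0\perp\mathbf 1$. The first column then stays fixed, and

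$$y_{t+1}=y_t-\eta_tLy_t/\|y_t\|^2 .$$

Start from $y_0=x_0(u_2+\epsilon u_i)$, where $\lambda_i>\lambda_2$. Let $a_t(x_0)$ be the derivative of $u_i^\top y_t/u_2^\top y_t$ with respect to $\epsilon$ at $\epsilon=0$. This is the factor by which training multiplies an infinitesimal error. Let $a_t^\uparrow$ be the same factor for gradient *ascent*, in which each $\eta_s$ is replaced by $-\eta_s$.

**Theorem 4.5.** *In this setting, the following hold.*

1. *If the step sizes are fixed in advance and $x_0$ is a centered Cauchy variable of scale $r$, then $\mathbb E\log|a_t(x_0)|=\log a_t^\uparrow(r)>0$ for all $t\ge1$.*
2. *If the step size is constant, then $\limsup_t|a_t(x_0)|\ge1$ for Lebesgue almost every $x_0$.*

In the sense of part 1, descent amplifies the error exactly as much as ascent does. This theorem concerns only the linearization; we make no claim about the long-run nonlinear full-batch dynamics.

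## 5 Conclusions

For plain gradient steps and linear output units, the correctness of SpectralNet's objective does not carry over to its training procedure. Minibatch training with a divergent sum of step sizes has no regular limit, and an affine network can stay at chance on easy data. With free outputs and safe steps, the method can need an eigenvalue ratio of order $\sqrt n$, whereas orthogonal iteration needs only a ratio above one.

The shrinkage comes from one omitted term. Differentiating through the normalization replaces $LZG^{-1}$ in (2) by $(I-P_V)LZG^{-1}$, and the resulting flow keeps $Z^\top Z$ constant. It remains open whether Theorem 4.1 extends to tanh outputs or to RMSprop.

## Appendix A: The dataset of Theorem 4.2

**Construction.** Let $\mu_1,\dots,\mu_k\in\mathbb R^{k-1}$ be the vertices of a centered regular simplex with squared side length $2k\rho$. Cluster $j$ is $\{\mu_j\}\times\{\pm1\}^q$, so $n=k2^q$. The data matrix $X$ satisfies

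$$X^\top\mathbf 1=0,\qquad X^\top X=n\operatorname{diag}(\rho I_{k-1},I_q).$$

Use the affinity $\exp(-\|x-x'\|^2/2\sigma^2)$, and put $\nu=e^{-k\rho/\sigma^2}$ and $w=e^{-2/\sigma^2}$. Including the diagonal, which does not affect $L$, we have

$$W=\big((1-\nu)I_k+\nu\mathbf 1\mathbf 1^\top\big)\otimes\begin{pmatrix}1&w\\w&1\end{pmatrix}^{\otimes q}.$$

All row sums have a common value $\delta$. The eigenvalues of $L$ are therefore $\delta\big(1-(1-\alpha)^i(1-\beta)^j\big)$ for $i\in\{0,1\}$ and $0\le j\le q$, where

$$\alpha=\frac{k\nu}{1+(k-1)\nu},\qquad \beta=\frac{2w}{1+w}.$$

The ratio $\beta/\alpha$ tends to $1$ as $\sigma\to\infty$. It tends to infinity as $\sigma\to0$, because $k\rho>2$. Choose $\sigma$ so that $\beta=\rho\alpha$.

Now $\lambda_2=\dots=\lambda_k=\delta\alpha$ and $\lambda_{k+1}=\delta\beta$. The first $k-1$ columns of $X$ have eigenvalue $\delta\alpha$. Together with $\mathbf 1$ they span the cluster indicators, so the affine network represents $U$. The other columns have eigenvalue $\delta\beta$. Hence

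$$X^\top LX=n\delta\beta\, I.$$

**Training.** Since $Z=XB+\mathbf 1b^\top$ and $L\mathbf 1=0$, the update (1) is

$$b_{t+1}=b_t,\qquad B_{t+1}=B_t\big(I-n\delta\beta\,\eta_tG_t^{-1}\big).$$

At every time, the embedding of $x$ is thus an affine function of $B_0^\top x$. In particular, $V_t$ lies in the span $\bar V$ of $\mathbf 1$ and the columns of $XB_0$.

Split $B_0$ into its first $k-1$ rows $B'$ and its last $q$ rows $B''$. Then

$$\operatorname{tr}(P_UP_{V_t})\le\operatorname{tr}(P_UP_{\bar V})\le1+\rho\operatorname{tr}\big(B'^\top B'\,(B''^\top B'')^{-1}\big).$$

The two factors in the last trace are independent, with means $(k-1)I$ and $I/(q-k-1)$. This proves the distance bound.

**Accuracy.** Take the rows of $B''$ from one infinite Gaussian sequence. Almost surely, $B''^\top B''/q\to I$ and the largest row norm is $o(\sqrt q)$. Condition on $B_0$, and let $x$ be uniform in any one cluster. By the Lindeberg theorem, $B_0^\top x/\sqrt q$ converges in law to $N(0,I_k)$. Weak convergence to a law with a density is uniform over measurable convex sets (Ranga Rao, 1962).

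A nearest-centroid rule, with ties broken by index, pulls back to a partition of the space of $B_0^\top x/\sqrt q$ into $k$ convex sets. A set of Gaussian measure $p_j$ contains a fraction $p_j+o(1)$ of every cluster, uniformly over all such partitions. Under every matching of labels, the accuracy is therefore $\frac1k\sum_jp_j+o(1)=\frac1k+o(1)$. ∎

## Appendix B: Remaining proofs for Section 4

### B.1 Preliminaries

The first lemma is a special case of a rank theorem of Gottlieb (1966).

**Lemma B.1.** *If $2\le m\le n-2$, the matrices $L_S$ with $|S|=m$ span the symmetric matrices with zero row sums.*

*Proof.* The matrices $W_{ij}(e_i-e_j)(e_i-e_j)^\top$ form a basis of that space. Let a linear functional vanish on every $L_S$, and let $f_{ij}$ be its values on this basis.

Fix $a\ne b$. Comparing $R\cup\{a\}$ with $R\cup\{b\}$ gives $\sum_{j\in R}(f_{aj}-f_{bj})=0$ for every set $R$ of size $m-1$ avoiding $a$ and $b$. Since $1\le m-1<n-2$, each difference is zero. Thus $f$ is constant, and the constant must be zero. ∎

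For given $\theta$, $T$ and $\eta$, write $\theta^S=(\phi^S,B^S)$ for the result of (1) with gradient batch $S$. Let $Z^S$ and $V^S$ be the corresponding outputs and their span. Put $p_m=m(m-1)/(n(n-1))$, so that $\mathbb E_SL_S=p_mL$.

**Lemma B.2.** *Let $2\le m\le n-2$ and let $\theta_*$ be regular. There are an open ball $\mathcal N$ around $\theta_*$ and an $\varepsilon>0$ with the following property. Suppose that $\theta\in\mathcal N$, that $G$ is invertible, and that for every $S$ of size $m$,*

$$\theta^S\in\mathcal N,\qquad\operatorname{rank}Z^S=k,\qquad\operatorname{dist}(V^S,V)\le\varepsilon.\tag{3}$$

*Then*

$$\mathbb E_S\|B^S\|_F^2\le\|B\|_F^2-p_m\lambda_2\eta.$$

*For fixed features, $\mathcal N$ can be the whole parameter space, and $\varepsilon$ depends only on $W,H,k,m$.*

*Proof.* The constants $c_1,c_2,\ldots>0$ below do not depend on $\theta,T,\eta$ or $\varepsilon$.

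Write $Z=QR$, where $Q$ has orthonormal columns, and let $C=Q_T^\top Q_T$, where $Q_T$ consists of the rows in $T$. Then $0\prec C\preceq I$ and $G=R^\top CR$. Define

$$M=ZG^{-1},\quad \Pi=I-u_1u_1^\top,\quad\gamma=\|C^{-1}\|,\quad a=\|\Pi M\|,\quad\ell=\operatorname{tr}(Z^\top LM).$$

We have $a>0$, since $M$ has rank $k\ge2$. Also $ZM^\top=QC^{-1}Q^\top$, which has norm $\gamma$.

*Step 1: the loss is bounded below.* Choose the columns $q_j$ of $Q$ so that $C$ is diagonal with $C_{11}=1/\gamma$. Then

$$\ell=\sum_j\frac{q_j^\top Lq_j}{C_{jj}}\ge\lambda_2\sum_j\frac{\|\Pi q_j\|^2}{C_{jj}}\ge\lambda_2(k-1).$$

Restrict $q_1$ to $T$ and use $|u_1^\top q_1|\ge1-\|\Pi q_1\|$. This gives $\gamma^{-1/2}\ge n^{-1/2}-2\|\Pi q_1\|$. If $\gamma\ge4n$, it follows that $\|\Pi q_1\|^2\ge1/(16n)$. For every value of $\gamma$, we conclude that

$$\ell\ge\lambda_2\max\{1,\gamma/(16n)\}.\tag{4}$$

*Step 2: some batch moves the outputs away from $V$.* Let $z,v$ be unit singular vectors with $\Pi Mv=az$ and $M^\top z=av$. Then $z\perp\mathbf 1$, $z\in V+\operatorname{span}(\mathbf 1)$, and

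$$\|Zv\|=\|ZM^\top z\|/a\le\gamma/a.\tag{5}$$

Let $s>0$ be the $(k+2)$-nd singular value of $H(\phi_*)$. The span of its top $k+2$ left singular vectors contains a unit vector $h$ orthogonal to both $V$ and $\mathbf 1$. This vector satisfies $\|H(\phi_*)^\top h\|\ge s$.

The matrix $hz^\top+zh^\top$ is symmetric, has zero row sums, and has Frobenius norm $\sqrt2$. By Lemma B.1, it equals $\sum_S\alpha_SL_S$ with $\sum_S|\alpha_S|\le c_1$. Since $h^\top M=0$, multiplication by $M$ gives

$$\sum_S\alpha_SL_SM=a\,hv^\top.$$

Let $\Theta=J(\theta_*)J(\theta_*)^*$. Keeping only the $B$-component of the adjoint, we obtain

$$\langle hv^\top,\Theta[hv^\top]\rangle\ge\|H(\phi_*)^\top hv^\top\|_F^2\ge s^2.$$

Hence some batch $S$ satisfies

$$|h^\top\Theta[L_SM]v|\ge as^2/c_1.\tag{6}$$

*Step 3: the step is small.* Every batch satisfies $\|L_SM\|_F\le\lambda_n\sqrt k\,a$, because $L_S=L_S\Pi$ and $0\preceq L_S\preceq L$. Moreover,

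$$Z^S-Z=-\eta\,\bar JJ(\theta)^*[L_SM],$$

where $\bar J$ is the average of $J$ on the segment from $\theta$ to $\theta^S$. This segment lies in $\mathcal N$.

Choose $\mathcal N$ so small that $H$ is bounded and continuously differentiable on it, and that for all such segments

$$\|\bar JJ(\theta)^*-\Theta\|\le s^2/(2c_1\lambda_n\sqrt k).$$

For fixed features $J$ is constant, so this holds on the whole space. For the batch in (6), using $h^\top Z=0$, we get

$$|h^\top Z^Sv|\ge c_2\eta a,\qquad\|Z^S-Z\|_F\le c_3\eta a.$$

The vector $Z^Sv$ lies in $V^S$. By (3), its distance from $V$ is at most $\varepsilon\|Z^Sv\|$. Together with (5), this yields

$$c_2\eta a\le\varepsilon(\gamma/a+c_3\eta a).$$

For $\varepsilon\le c_2/(2c_3)$, it follows from (4) that

$$\eta a^2\le2\varepsilon\gamma/c_2\le c_4\varepsilon\ell.\tag{7}$$

*Step 4: the output weights shrink.* We have $B^S=B-\eta H^\top L_SM$ and $\langle B,H^\top L_SM\rangle=\operatorname{tr}(Z^\top L_SM)$. By (7),

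$$\mathbb E_S\|B^S\|_F^2\le\|B\|_F^2-2p_m\eta\ell+c_5\eta^2a^2\le\|B\|_F^2-(2p_m-c_4c_5\varepsilon)\eta\ell.$$

Take $\varepsilon\le p_m/(c_4c_5)$ and use $\ell\ge\lambda_2$. ∎

The last lemma is the conservation law. Under (2), the vector $Z_t^\top u_1$ is constant. Assume it is nonzero, and let the columns of $R\in\mathbb R^{k\times(k-1)}$ be an orthonormal basis of its orthogonal complement. With $L^+$ denoting the pseudoinverse, put

$$K_t=R^\top Z_t^\top L^+Z_tR,\qquad g_t=(\det G_t)^{1/k}.$$

**Lemma B.3.** *After any sequence of safe steps of (2),*

$$K_t=K_0-2\Big(\sum_{j<t}\eta_j\Big)I+E_t,\qquad 0\preceq E_t\preceq\zeta I,$$

*where $\zeta=k(1+\log^+g_0)/\lambda_n$.*

*Proof.* Let $F_t=G_t^{-1}Z_t^\top LZ_tG_t^{-1}\succeq0$. The columns of $Z_tR$ are orthogonal to $\mathbf 1$, so

$$R^\top Z_t^\top L^+LZ_tG_t^{-1}R=R^\top G_tG_t^{-1}R=I.$$

Expanding (2) therefore gives

$$K_{t+1}=K_t-2\eta_tI+\eta_t^2R^\top F_tR.$$

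It remains to bound $\sum_t\eta_t^2\operatorname{tr}F_t$. Since $L^2\preceq\lambda_nL$ and the step is safe,

$$\operatorname{tr}(G_t^{-1}G_{t+1})\le k-2\eta_t\operatorname{tr}F_t+\eta_t^2\lambda_n\|G_t^{-1}\|\operatorname{tr}F_t\le k-\eta_t\operatorname{tr}F_t.$$

By the arithmetic-geometric mean inequality, the left side is at least $kg_{t+1}/g_t$. Thus $g_t$ is nonincreasing, and $\eta_t\operatorname{tr}F_t\le k(g_t-g_{t+1})/g_t$. Safety also gives $\eta_t\le\min\{1,g_t\}/\lambda_n$. Consequently,

$$\sum_t\eta_t^2\operatorname{tr}F_t\le\frac k{\lambda_n}\sum_t(g_t-g_{t+1})\min\{1,1/g_t\}\le\frac k{\lambda_n}\int_0^{g_0}\min\{1,1/g\}\,dg\le\zeta.\qquad∎$$

### B.2 Proof of Theorem 4.1

Fix $\mathcal N$ and $\varepsilon$ from Lemma B.2. Call time $t$ *calm* if the run has not halted, $\theta_t\in\mathcal N$, and (3) holds for all $S$. Call it *quiet* if the same conditions hold for the batch $S_t$ actually drawn.

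Whether $t$ is calm is known before $S_t$ is drawn. If $t$ is not calm, it fails to be quiet with conditional probability at least $1/\binom nm$. By the conditional Borel–Cantelli lemma, almost surely, if all large times are quiet then all large times are calm.

Fix $t_0$, and let $\tau$ be the first time at or after $t_0$ that is not calm. By Lemma B.2,

$$\|B_{t\wedge\tau}\|_F^2+p_m\lambda_2\sum_{t_0\le j<t\wedge\tau}\eta_j$$

is a nonnegative supermartingale, conditionally on the history up to $t_0$. It has a finite limit almost surely. Since $\sum_j\eta_j=\infty$, we must have $\tau<\infty$. This holds for every $t_0$, so almost surely infinitely many times are not quiet.

For fixed features, $\mathcal N$ is the whole space, and part 2 follows.

For part 1, cover the regular parameters by countably many balls from Lemma B.2. If $(\theta_t,V_t)$ converges with a regular limit, then all large times are quiet for one of these balls. That event has probability zero. ∎

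### B.3 Proof of Theorem 4.3

Write $z_i=Z^\top u_i\in\mathbb R^k$. Initially these are independent standard Gaussian vectors.

**Part 1.** Let $\kappa_1\le\kappa_2$ be the two smallest eigenvalues of $K_0$. Since $K_t\succeq0$, Lemma B.3 gives $2\sum_{j<t}\eta_j\le\kappa_1+\zeta$.

Let the columns of $R'$ be orthonormal eigenvectors for the top $k-2$ eigenvalues of $K_0$, and put $Y_t=Z_tRR'$. Using Lemma B.3 again, and $L^+\preceq I/\lambda_2$, we obtain

$$Y_t^\top Y_t\succeq\lambda_2R'^\top K_tR'\succeq\Gamma I,\qquad\Gamma=\lambda_2(\kappa_2-\kappa_1-\zeta).$$

A safe step multiplies $z_i$ by $I-\eta_t\lambda_iG_t^{-1}$, which has norm at most one. Hence $\|P_UY_t\|_F\le\|P_UZ_0\|_F$.

When $\Gamma>0$, the columns of $Y_t$ span a $(k-2)$-dimensional subspace $V'\subseteq V_t$. It follows that

$$\operatorname{dist}^2(V_t,U)\ge\operatorname{tr}\big((I-P_U)P_{V'}\big)\ge k-2-\|P_UZ_0\|_F^2/\Gamma.$$

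The right side depends only on $Z_0$, and $\|P_UZ_0\|_F^2$ has the $\chi^2_{k^2}$ law. It suffices to show that $\Gamma\to\infty$ in probability.

The matrix $R$ can be chosen as a function of $z_1$. Thus $K_0=\sum_{i\ge2}w_iw_i^\top/\lambda_i$, where the vectors $w_i=R^\top z_i$ are independent standard Gaussians in $\mathbb R^{k-1}$. Put

$$s=\Big(\sum_{i\ge2}\lambda_i^{-2}\Big)^{1/2}\ge\frac{\sqrt{n-1}}{\lambda_n}.$$

The hypothesis gives $\lambda_2s\to\infty$, so the largest weight $1/(\lambda_2s)$ tends to zero. By the Lindeberg theorem, $(K_0-\operatorname{tr}(L^+)I)/s$ converges in law to a symmetric matrix with independent, nondegenerate Gaussian entries on and above the diagonal.

That matrix almost surely has distinct eigenvalues. Therefore $(\kappa_2-\kappa_1)/s$ converges in law to a positive random variable. Finally, $g_0\le\|Z_0\|_F^2/k$, so $\zeta/s=O(\log n/\sqrt n)$ in probability. Hence $\Gamma\to\infty$ in probability.

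**Part 2.** Rescale $L$ and the step sizes so that $\lambda_{k+1}=1$. Then $\lambda_k\sqrt n\to0$.

Consider the flow $\dot Z=-LZG^{-1}$ in time $\tau$. On a compact time interval where $G$ is invertible, sufficiently small constant steps are safe and approximate the flow uniformly. It is therefore enough to find a good time for the flow.

We have $\dot z_i=-\lambda_iG^{-1}z_i$, so each $\|z_i\|$ is nonincreasing. Define

$$\Xi=(z_1,\dots,z_k),\qquad N=\sum_{i>k}\frac{z_iz_i^\top}{\lambda_i},\qquad\tau_0=\frac12\sum_{i>k}\frac1{\lambda_i}\le\frac n2.$$

Then $G\succeq\Xi\Xi^\top+N$. Differentiation gives

$$\dot N=-2I+G^{-1}\Xi\Xi^\top+\Xi\Xi^\top G^{-1},\qquad\operatorname{tr}\dot N=-2\operatorname{dist}^2(V,U).\tag{8}$$

Fix $A\ge1$, and work on the event

$$\|\Xi(0)\|_F\le A,\qquad\sigma_{\min}(\Xi(0))\ge2/A,\qquad\|N(0)-2\tau_0I\|\le A\sqrt n.$$

The probability of this event tends to one as $A\to\infty$, uniformly in $n$. For the last condition, this follows from $\mathbb E\|N(0)-2\tau_0I\|_F^2\le k(k+1)n$. Below, $n$ is large in terms of $A$.

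Let $\psi(\tau)=\int_0^\tau\|G^{-1}\|$ and $\psi_*=1/(A^2\lambda_k)$, so that $\psi_*/\sqrt n\to\infty$. While $\psi\le\psi_*$, we have $\|\Xi-\Xi(0)\|_F\le\lambda_kA\psi\le1/A$. During this time $\sigma_{\min}(\Xi)\ge1/A$, the flow exists, and (8) gives

$$\dot\psi\le A^2,\qquad\|N(\tau)-2(\tau_0-\tau)I\|\le A\sqrt n+2A^2\psi(\tau).\tag{9}$$

Put $\tau_1=\max\{0,\tau_0-2A\sqrt n\}$. We claim that $\psi(\tau_1)\le\log n$, which is trivial if $\tau_1=0$. Otherwise, as long as $\tau\le\tau_1$ and $\psi\le\log n$, the error in (9) is at most $2A\sqrt n\le\tau_0-\tau$. Thus $G\succeq N\succeq(\tau_0-\tau)I$, and

$$\psi(\tau)\le\log\frac{\tau_0}{2A\sqrt n}<\log n.$$

The claim follows by continuity.

The first bound in (9) now gives $\psi(\tau_0)\le3A^3\sqrt n\le\psi_*/2$. The second gives $\operatorname{tr}N(\tau_0)\le7kA^5\sqrt n$. The flow exists for a further time

$$\Delta=\frac{\psi_*}{2A^2}=\frac1{2A^4\lambda_k}.$$

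Integrate the trace identity in (8) over this interval and use $N\succeq0$. At some time in the interval,

$$\operatorname{dist}^2(V,U)\le\frac{\operatorname{tr}N(\tau_0)}{2\Delta}\le7kA^9\lambda_k\sqrt n.$$

Letting $n\to\infty$ and then $A\to\infty$ completes the proof. ∎

### B.4 Proof of Theorem 4.5

At $\epsilon=0$ we have $y_t=x_tu_2$. Outside a countable set of starting points,

$$x_{t+1}=x_t-\frac{\eta_t\lambda_2}{x_t},\qquad a_t=\prod_{j<t}\frac{x_j^2-\eta_j\lambda_i}{x_j^2-\eta_j\lambda_2}.$$

**Part 1.** Let $x$ be a centered Cauchy variable of scale $r$, and let $c>0$. The solutions $x_-<0<x_+$ of $x-c/x=y$ have sum $y$ and product $-c$. Hence

$$\Pr(x-c/x\le y)=\frac12+\frac{\arctan(x_-/r)+\arctan(x_+/r)}\pi=\frac12+\frac1\pi\arctan\frac y{r+c/r}.$$

Thus $x_t$ is Cauchy of scale $r_t$, where $r_0=r$ and $r_{t+1}=r_t+\eta_t\lambda_2/r_t$. This is the recursion of gradient ascent.

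For real $b$, the Poisson formula gives $\mathbb E\log|x-b|=\frac12\log(r^2+b^2)$. It follows that $\mathbb E\log|x^2-c|=\log(r^2+c)$. Therefore

$$\mathbb E\log|a_t|=\sum_{j<t}\log\frac{r_j^2+\eta_j\lambda_i}{r_j^2+\eta_j\lambda_2}=\log a_t^\uparrow(r)>0.$$

**Part 2.** Rescale $x$ so that $\eta\lambda_2=1$, and put $\mu=\lambda_i/\lambda_2$. Then $\log|a_t|$ is a sum of values of

$$f(x)=\log\left|\frac{x^2-\mu}{x^2-1}\right|$$

along an orbit of Boole's map $x\mapsto x-1/x$. The function $f$ is integrable, since it has logarithmic singularities and is $O(x^{-2})$ at infinity. By dominated convergence and the computation in part 1,

$$\int_{\mathbb R}f=\lim_{r\to\infty}\int_{\mathbb R}\frac{r^2f(x)}{r^2+x^2}\,dx=\lim_{r\to\infty}\pi r\log\frac{r^2+\mu}{r^2+1}=0.$$

Boole's map preserves Lebesgue measure and is conservative and ergodic (Adler & Weiss, 1973). Its first return map to any bounded interval is thus ergodic and preserves a finite measure. By Kac's formula (Aaronson, 1997, §1.5), the sum of $f$ up to the first return is integrable on that interval, with integral $\int_{\mathbb R}f=0$.

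Atkinson's theorem (1976) states that, for an ergodic probability-preserving map, the Birkhoff sums of an integrable real function of mean zero have $0$ as a limit point almost everywhere. The noninvertible case follows by passing to the natural extension.

Applied to the return map, this gives $\liminf_t\big|\log|a_t|\big|=0$ for almost every $x_0$ in the interval. The interval was arbitrary, so $\limsup_t|a_t|\ge1$ almost everywhere. ∎
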